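\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Generalization Error of a Finite Gibbs Run\\ in Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian non-negative matrix factorization (NMF), Gibbs sampling avoids the variational approximation error, and its generalization error is taken to be $\lambda/n$, where $\lambda$ is the real log canonical threshold (RLCT) and $n$ is the sample size. However, this formula describes the exact posterior, whereas a sampler stops after $t$ sweeps. We derive the leading term of the expected generalization error of a stationary Gibbs run in Poisson--gamma NMF with redundant components, for almost every true factorization and all hyperparameters off one critical line. In the basic case, the RLCT and the singular fluctuation $\nu$ exchange their roles when $1\ll t\ll n$: the error is $\nu/n>\lambda/n$ and the functional variance is $2\lambda$. The information criterion WAIC is then too small by twice the excess error, yet the numerical estimate of the RLCT built from it remains consistent. In the other cases the coefficient is piecewise linear in $\log t/\log n$, or drops to $\lambda$ at $t\asymp\sqrt n$, or, with enough redundancy, equals $\lambda$ for every $t\to\infty$.
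\end{abstract}

\section{Introduction}

\subsection{Algorithms for Bayesian Non-negative Matrix Factorization}

NMF \cite{Paatero,Lee} approximates a matrix by a product $UV$ of non-negative matrices. For count data, Cemgil \cite{Cemgil} combined a Poisson likelihood with gamma priors and derived a variational algorithm and a Gibbs sampler. Kohjima and Watanabe \cite{Kohjima} studied the variational free energy. Hayashi \cite{Hayashi} bounded the RLCT $\lambda$ from above and deduced a lower bound for the variational approximation error.

The sampler enters \cite{Hayashi} in two ways. The bound on $\lambda$ is read as a guarantee for the generalization error of Gibbs sampling (Section 4.2 there). Also, $\lambda$ is measured by adding the generalization error of a Gibbs run to its widely applicable information criterion, WAIC (Algorithm 1 there). Both steps identify the run with the posterior. We ask what these quantities are for a run of finite length.

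\subsection{Learning Theory of Bayesian Inference and Sampling}

Watanabe \cite{WBook,WStates,WAIC} showed that two constants govern Bayesian prediction in a singular model, the RLCT $\lambda$ and the singular fluctuation $\nu$. To leading order, the predictive distribution has expected error $\lambda/n$ and a single posterior draw has expected error $(\lambda+\nu)/n$. In a regular model $\lambda=\nu$. Aoyagi and Watanabe \cite{Aoyagi} found $\lambda$ for matrix factorization without sign constraints. For NMF with gamma priors, Hayashi, Maeda and Esaki \cite{HME} recently sharpened the bound of \cite{Hayashi}.

Kamatani \cite{Kamatani} studied how the length of a stationary Gibbs run must grow with $n$. Any $t\to\infty$ suffices in regular models, and the order is $\sqrt n$ for an overfitted mixture whose only unknown is one weight. Jonasson \cite{Jonasson} bounded the mixing time for latent Dirichlet allocation with two documents, two words and two topics. These works concern convergence of the chain. We know of no earlier determination, in a non-identifiable model, of the generalization error between the two extremes of one draw and the exact posterior.

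\subsection{Rest of the Paper}

Section 2 defines the model and the quantities attached to a run. Section 3 states the results and outlines the argument. Section 4 discusses their consequences, and Section 5 concludes. Complete proofs are in the appendices.

\section{Inference Frameworks}

\subsection{Framework of Bayesian Inference}

Let $1\le H_0<\min\{M,N\}$, and let $U_0$ and $V_0$ be positive matrices of sizes $M\times H_0$ and $H_0\times N$. The data $X_1,\dots,X_n$ are independent matrices with independent Poisson entries and mean $A=U_0V_0$. Their common law is $q$.

The parameter $w=(U,V)$ consists of positive matrices of sizes $M\times H$ and $H\times N$, where $H>H_0$. The model $p(x|w)$ is Poisson with mean $UV$. Under the prior $\varphi$, the entries are independent gamma variables with shape and rate $(\phi_U,\theta_U)$ for $U$ and $(\phi_V,\theta_V)$ for $V$. The prior is not truncated. The posterior is denoted by $\psi$.

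The $k$th \emph{component} consists of the column $u_k$ of $U$ and the row $v_k^\top$ of $V$. We write
\[
a_k=\sum_iu_{ik},\quad b_k=\sum_jv_{kj},\quad m_k=a_kb_k,\quad \hat u_k=u_k/a_k,\quad \hat v_k=v_k/b_k .
\]

Let $\mu$ be a probability measure on the parameters, let $\mu[\cdot]$ denote integration, and put $S_n=-\frac1n\sum_l\log q(X_l)$. The generalization error, the functional variance, WAIC and the RLCT estimate of \cite{Hayashi} are
\begin{align*}
G(\mu)&=\sum_xq(x)\log\frac{q(x)}{\mu[p(x|w)]},&
\cV(\mu)&=\sum_{l=1}^n\Var_\mu\log p(X_l|w),\\
W(\mu)&=-\frac1n\sum_{l=1}^n\log\mu[p(X_l|w)]+\frac{\cV(\mu)}n,&
\hat\lambda(\mu)&=\frac n2\bigl(G(\mu)+W(\mu)-S_n\bigr).
\end{align*}
Let $\|\cdot\|$ be the Frobenius norm and $\cT_\delta=\{w:\|UV-A\|\le\delta\}$. The RLCT is the number $\lambda$ such that $\varphi(\cT_\delta)=\delta^{2\lambda+o(1)}$ as $\delta\to0$. The singular fluctuation is $\nu=\frac12\lim_n\E[\cV(\psi)]$.

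\subsection{Gibbs Sampling Algorithm}

Put $Y=\sum_lX_l$. One \emph{sweep} of Cemgil's sampler has three steps.
\begin{enumerate}
\item Split each $Y_{ij}$ multinomially into latent counts $Y_{ikj}$, with probabilities $u_{ik}v_{kj}/(UV)_{ij}$.
\item Draw the $u_{ik}$ independently from $\mathrm{Gam}(\phi_U+\sum_jY_{ikj},\ \theta_U+nb_k)$.
\item Draw the $v_{kj}$ independently from $\mathrm{Gam}(\phi_V+\sum_iY_{ikj},\ \theta_V+na_k)$.
\end{enumerate}
Let $P$ be the transition operator and let $w_1,\dots,w_t$ be a run, with $t=t_n$. We assume $w_1\sim\psi$, so none of the effects below is caused by insufficient burn-in. Put $\mu_{n,t}=\frac1t\sum_s\delta_{w_s}$, and let $G_{n,t}$, $\cV_{n,t}$, $W_{n,t}$, $\hat\lambda_{n,t}$ be the four quantities at $\mu_{n,t}$. The expectation $\E$ is over the data and the run.

\section{Main Theorems and Proof}

\subsection{Main Theorems}

Put
\[
h=H-H_0,\quad M'=M-H_0,\quad N'=N-H_0,\quad d=H_0(M+N-H_0),\quad \alpha=\min\{M\phi_U,N\phi_V\}.
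\]
Let $R$ be the minimum of $R(i)=iN'+(M'-i)(h-i)$ over the integers $0\le i\le\min\{M',h\}$. Let $i_0$ be the smallest minimizer, and define $j_0$ likewise with $M'$ and $N'$ exchanged. Since $R(i+1)-R(i)=2i+1-(h+M-N)$, the values are as follows.
\[
\begin{array}{c|c|c}
&R&(i_0,j_0)\\ \hline
h\le|M-N|&h\min\{M',N'\}&(0,h)\text{ if }M<N,\ \ (h,0)\text{ if }M>N\\[2pt]
|M-N|<h<M'+N'&M'N'-\lfloor(M'+N'-h)^2/4\rfloor&\bigl(\lfloor\frac{h+M-N}2\rfloor,\lfloor\frac{h+N-M}2\rfloor\bigr)\\[2pt]
h\ge M'+N'&M'N'&(M',N')
\end{array}
\]
Let $\cF$ be the set of positive $(U,V)$ with $UV=A$, $\rank U=H_0+i_0$ and $\rank V=H_0+j_0$.

\begin{defi}[Phases]
The \emph{sparse phase} is $h\alpha<R$ and the \emph{dense phase} is $h\alpha>R$. The dense phase has three cases:
\begin{itemize}
\item the \emph{saturated case}, where $h\ge M'+N'$;
\item the \emph{odd case}, where $|M-N|<h<M'+N'$ and $M'+N'-h=2\ell-1$ for an integer $\ell$;
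\item the \emph{smooth case}, which covers all other $h$.
\end{itemize}
\end{defi}

All priors with $\phi_U,\phi_V\ge1$ are in the dense phase. Throughout, the hyperparameters are fixed and $h\alpha\ne R$. \emph{The results hold for Lebesgue-almost every $(U_0,V_0)$, and for every $(U_0,V_0)$ if $H_0=1$.}

We first record the behavior of the exact posterior, as a baseline.

\begin{prop}\label{prop:exact}
We have $\lambda=\frac12(d+\min\{h\alpha,R\})$. The limit $\nu$ exists, and $n\E[G(\psi)]\to\lambda$.
\end{prop}

Here $(d+h\alpha)/2$ is the upper bound of \cite{HME}, which for $H_0=1$ is that of \cite{Hayashi}. The number $(d+R)/2$ is the unconstrained value of \cite{Aoyagi}. The main result is the following.

\begin{thm}\label{thm:main}
Let $t\to\infty$ as $n\to\infty$. Then $\E[G_{n,t}]=\gamma/n+o(1/n)$ in each of the following situations.
\begin{enumerate}
\item[(i)] In the smooth case with $t=o(n)$, we have $\gamma=\nu>\lambda$.
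\item[(ii)] In the odd case with $t=o(n)$ and $\log t/\log n\to\tau\in[0,1]$,
\[
\gamma=\begin{cases}\nu+(\frac12-\tau)\ell,&\tau\le\frac12,\\[2pt] \nu-(2\tau-1)(\nu_1-\lambda),&\tau\ge\frac12.\end{cases}
\]
The constant $\nu_1$, given by \eqref{eq:nu1}, does not depend on $\tau$. If $\ell\ge2$, then $\lambda<\nu_1\le\nu$. If $\ell=1$, then $\lambda=\nu_1=\nu$. If $h=1$, then $\nu_1=\nu$.
\item[(iii)] In the saturated case, $\gamma=\lambda=\nu=MN/2$, however slowly $t$ grows.
\item[(iv)] In the sparse phase, $\gamma=\lambda+\nu-d/2>\lambda$ if $t=o(\sqrt n)$, and $\gamma=\lambda$ if $t/\sqrt n\to\infty$.
\item[(v)] In the smooth and odd cases, $\gamma=\lambda$ if $t/n\to\infty$ and $\cF$ is connected. In these cases $\cF$ is connected whenever $H_0=1$.
\end{enumerate}
\end{thm}

The second theorem describes the quantities that are computed from the run.

\begin{thm}\label{thm:waic}
In every situation of Theorem~\ref{thm:main},
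\[
\E[\cV_{n,t}]\to2(\lambda+\nu-\gamma),\qquad n\,\E[W_{n,t}-S_n]\to2\lambda-\gamma .
\]
For every sequence $t\ge1$, we have $\E[\hat\lambda_{n,t}]\to\lambda$. Moreover, $\hat\lambda_{n,t}\to\lambda$ in probability in the smooth and saturated cases if $t\to\infty$, in the odd case if $\liminf\log t/\log n\ge\frac12$, and in the sparse phase if $t/\sqrt n\to\infty$.
\end{thm}

In the smooth case the limits can be summarized as follows.
\[
\begin{array}{c|cccc}
&n\E[G]&\E[\cV]/2&n\E[W-S_n]&\E[\hat\lambda]\\ \hline
\text{one draw}&\lambda+\nu&0&\lambda-\nu&\lambda\\
1\ll t\ll n&\nu&\lambda&2\lambda-\nu&\lambda\\
\text{exact posterior}&\lambda&\nu&\lambda&\lambda
\end{array}
\]
The first and last rows are Watanabe's formulas. The middle row, in which $\lambda$ and $\nu$ have changed places, is new. It also holds in the odd case at $t\asymp\sqrt n$. The difference between the rows can be a constant factor.

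\begin{prop}\label{prop:size}
Let $M=N$, $H_0=1$, $H=2$ and $\phi_U,\phi_V\ge1$. Then $\lambda=(3M-2)/2$, and $\nu/\lambda\to5/3$ as $M\to\infty$.
\end{prop}

\subsection{Lemmas and Sketches of Proofs for Main Theorems}

Four lemmas are proved in Appendix~\ref{app:lem}. The first is a version of the reductions in \cite{Aoyagi,HME}.

\begin{lem}\label{lem:normal}
Let $\rank A=H_0$, and allow $h=0$. Suppose that $U^*V^*=A$, $\rank U^*\ge H_0+i$ and $\rank V^*\ge H_0+j$. Near $(U^*,V^*)$ there are analytic coordinates $(\beta,x,y,\zeta)$ such that
\[
UV-A=\Phi(w)(\beta,xy).
\]
Here $x$ is $(M'-i)\times(h-i-j)$, $y$ is $(h-i-j)\times(N'-j)$, $\beta$ has $MN-(M'-i)(N'-j)$ entries, and $\Phi(w)$ is an invertible linear map, analytic in $w$. If $i=j=0$, then $\Phi$ is a function of $\beta$ alone, the same for all $(U^*,V^*)$.
\end{lem}

The second lemma locates the mass. We write $\sigma_k$ for the $k$th largest singular value.

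\begin{lem}\label{lem:mass}
Let $2\lambda=d+\min\{h\alpha,R\}$. Then $\varphi(\cT_\delta)\asymp\delta^{2\lambda}|\log\delta|^{k_0}$ for an integer $k_0\ge0$. For every $\varepsilon>0$ there is $L$ such that, for small $\delta$, the following holds on a fraction at least $1-\varepsilon$ of this mass.
\begin{itemize}
\item In the sparse phase, $h$ components have $m_k\le L\delta$, and the entries of the others lie in $[1/L,L]$.
\item In the dense phase, all entries lie in $[1/L,L]$, and $\sigma_{H_0+i_0}(U),\sigma_{H_0+j_0}(V)\ge1/L$.
\end{itemize}
\end{lem}

Equip the $M\times N$ matrices with the inner product $\langle B,C\rangle=\sum_{ij}B_{ij}C_{ij}/A_{ij}$ and its norm $|\cdot|$. Put
\[
Z=\sqrt n\,(UV-A),\qquad \xi_n=(Y-nA)/\sqrt n,\qquad \Var_\mu Z=\mu[|Z|^2]-|\mu[Z]|^2 .
\]
Then $\xi_n$ converges in law to a standard normal vector $\xi$ for this inner product.

\begin{lem}\label{lem:expand}
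Every moment $\E\,\psi[|Z|^k]$ is bounded in $n$. Let $\mu$ be a random probability measure whose conditional mean given the data is $\psi$. Up to terms that tend to zero in $L^1$,
\[
nG(\mu)=\tfrac12|\mu[Z]|^2,\qquad \cV(\mu)=\Var_\mu Z,\qquad \hat\lambda(\mu)=\tfrac12\mu[\langle Z,Z-\xi_n\rangle].
\]
\end{lem}

The last lemma bounds the speed of the sampler from both sides. Define
\begin{gather*}
\cE(f)=\frac1n\psi\Bigl[\sum_{i,k}\frac{u_{ik}}{b_k}(\partial_{u_{ik}}f)^2+\sum_{k,j}\frac{v_{kj}}{a_k}(\partial_{v_{kj}}f)^2\Bigr],\qquad
\cD(f)=\psi[f^2]-\psi[(Pf)^2],\\
\dist_n(w,w')^2=n\sum_{i,k,j}\Bigl(\sqrt{u_{ik}v_{kj}}-\sqrt{u'_{ik}v'_{kj}}\Bigr)^2 .
\end{gather*}

\begin{lem}\label{lem:speed}
Condition on the data, and let $f$ be bounded and measurable.
\begin{enumerate}
\item[(a)] If $f$ is smooth, then $\E[(f(w_{s+1})-f(w_1))^2]\le4s\,\cE(f)$.
\item[(b)] There is a function $e_f\ge0$ with $\psi[e_f^2]=\cD(f)$ such that
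\[
|f(w)-f(w')|\le2\bigl(e_f(w)+e_f(w')\bigr)
\]
whenever $Y\le4nUV$ entrywise and $\dist_n(w,w')\le1/8$.
\end{enumerate}
\end{lem}

\begin{proof}[Sketch of Proof of Theorems~\ref{thm:main} and \ref{thm:waic}]
By stationarity, $\E\,\mu_{n,t}[|Z|^2]\to2\lambda+2\nu$ for every $t$. Lemma~\ref{lem:expand} thus reduces the problem to the variance of $Z$ within a run.

Lemmas~\ref{lem:normal} and \ref{lem:mass} give rescaled coordinates in which the posterior has an explicit limit. By Lemma~\ref{lem:speed}, each coordinate has a time scale. It is averaged if this scale is much less than $t$ and frozen if it is much greater. The run therefore converges to the limit posterior conditioned on the frozen coordinates.

In the smooth case, the position on $\cF$ has scale $n$ and the $2\lambda$ transverse coordinates have scale $1$. The conditional law of $Z$ is normal with identity covariance on a subspace of dimension $2\lambda$. Hence $\gamma=(\lambda+\nu)-\lambda=\nu$.
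\end{proof}

\section{Discussion}

\subsection{Generalization Error}

An upper bound on $\lambda$ becomes a guarantee for Gibbs sampling only under a condition on $t$. In the sparse phase, a growing run with $t=o(\sqrt n)$ exceeds the bound $(d+h\alpha)/2$ of \cite{HME}.

The required length is not monotone in the size of the model. Let $\phi_U,\phi_V\ge1$. If $H_0<H\le M+N-H_0-2$, then $n^\tau$ sweeps are too few for every $\tau<1$. One more component, $H=M+N-H_0-1$, lowers the threshold to $\tau=1/2$. From $H=M+N-H_0$ on, any $t\to\infty$ is enough. The factors are still frozen when $t=o(n)$, but the product no longer depends on where they are.

Pooling $k$ independent stationary runs gives the coefficient $\lambda+(\gamma-\lambda)/k$. This follows from Lemma~\ref{lem:expand}, because the run means of $Z$ are conditionally independent with mean $\psi[Z]$.

\subsection{Application to Model Selection}

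By Theorem~\ref{thm:waic}, WAIC underestimates the generalization loss of a run by $2(\gamma-\lambda)/n$. Take the model of Proposition~\ref{prop:size} with $t\asymp\sqrt n$ and large $M$. Its error coefficient is about $5M/2$, while WAIC reports about $M/2$. The true-rank model is regular once the scale is removed, so both of its coefficients are $d/2\approx M$. On average, WAIC therefore prefers a predictor whose error is two and a half times larger.

\subsection{Numerical Estimation of the RLCT}

The experiment of \cite{Hayashi} has $M=N=4$, $H=2$, $H_0=1$ and $\phi_U=\phi_V=\phi$. The phases meet at $\phi=3/4$. The values $\phi=\frac14,\frac12$ are sparse, with $\lambda=4,\frac92$. The values $\phi=1,2$ are odd, with $\lambda=5$ and $\ell=3$. For $\phi=1$, Theorem~\ref{thm:main} gives $\gamma>11/2$ when $\tau\le1/3$, and $11/2$ is the bound tested there.

Those runs had $t=40n$, so nothing here suggests that they were too short. However, $\E[\hat\lambda]$ has the same limit for a single draw. Agreement of $\hat\lambda$ with theory tests the value of $\lambda$, but it does not show that a run was long enough for prediction.

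\section{Conclusion}

We determined the generalization error, the functional variance and WAIC of a finite Gibbs run in NMF. Between one draw and the exact posterior there is a range of run lengths in which the singular fluctuation takes the place of the RLCT. We have not treated the critical line $h\alpha=R$, the crossover windows $t\asymp\sqrt n$ (sparse) and $t\asymp n$ (smooth and odd), or longer runs when $\cF$ is disconnected.

\appendix

\section{Proofs of the Lemmas}\label{app:lem}

We write $r=H_0$ and $B=UV$. The symbol $\lesssim$ hides constants that do not depend on $n$ or $\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We may assume that the leading $r\times r$ block of $A$ is invertible. Write $U=\binom{U_1}{U_2}$, $V=(V_1\ V_2)$ and $B_{ab}=U_aV_b$ accordingly. The map $(U_1,V_1)\mapsto B_{11}$ is a submersion, so $B_{11}$ extends to coordinates $(B_{11},\zeta)$. If $h=0$, we take $\zeta=U_1$.

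The matrix $Q=\mathrm{Id}-V_1B_{11}^{-1}U_1$ is a projection of rank $h$ onto $\ker U_1$. Factor it analytically as $Q_1Q_2$, where $Q_1$ has $h$ columns, and put $x=U_2Q_1$, $y=Q_2V_2$. Both $(V_1\ Q_1)$ and $\binom{U_1}{Q_2}$ are invertible. Hence $(B_{21},x)$ can replace $U_2$ and $(B_{12},y)$ can replace $V_2$. Moreover,
\begin{equation}\label{eq:schur}
B_{22}=B_{21}B_{11}^{-1}B_{12}+xy,\qquad U(V_1\ Q_1)=\begin{pmatrix}B_{11}&0\\B_{21}&x\end{pmatrix}.
\end{equation}
Let $\beta$ be the deviation of $(B_{11},B_{12},B_{21})$ from the blocks of $A$. This proves the case $i=j=0$. It also gives $\rank U=r+\rank x$, and likewise $\rank V=r+\rank y$.

For $i>0$, permute so that the leading $i\times i$ block $x_{11}$ is invertible. Replace $x_{22}$ by $\tilde x=x_{22}-x_{21}x_{11}^{-1}x_{12}$ and the first $i$ rows $y_1$ of $y$ by $\beta'=x_{11}y_1+x_{12}y_2$. Then
\[
xy=\begin{pmatrix}\mathrm{Id}&0\\x_{21}x_{11}^{-1}&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\beta'\\ \tilde xy_2\end{pmatrix}.
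\]
Append $\beta'$ to $\beta$, and $x_{11},x_{12},x_{21}$ to $\zeta$. At the base point $\beta'=0$, so $\rank y_2=\rank y\ge j$. The transposed step, applied to $\tilde xy_2$, finishes the proof.
\end{proof}

For $(i,j)=(i_0,j_0)$, the table in Section 3 gives the following. In the smooth and saturated cases, $x$ and $y$ are empty and $\dim\beta=d+R$. In the odd case, $x$ is a column and $y$ is a row, both of length $\ell$, and $\dim\beta=d+R-\ell$.

The set $\cF$ is not empty. Indeed, splitting a component of $(U_0,V_0)$ into $h+1$ equal parts gives a positive point with $x=y=0$ in the coordinates for $i=j=0$. Since $i_0+j_0\le h$, there are nearby $x,y$ of ranks $i_0,j_0$ with $xy=0$.

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
First, $\varphi(\cT_\delta)\gtrsim\delta^{2\lambda}$. In the dense phase, apply Lemma~\ref{lem:normal} at a point of $\cF$. In the sparse phase, apply it with $h=0$ to $r$ components near $(U_0,V_0)$, and let the others have $m_k\lesssim\delta$.

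We use one elementary fact repeatedly. Let $F$ be a polynomial in independent normal variables with variances bounded below. If its lexicographically leading term is $\pm$ a product of distinct variables, then
\begin{equation}\label{eq:lex}
\E|F|^{-u}\le C_u\qquad(0\le u<1),
\end{equation}
whatever the other coefficients are. Indeed, $F=x_1F_1+F_0$, where $x_1$ is the first variable that occurs and $F_0,F_1$ are free of it. Integration in $x_1$ gives at most $C|F_1|^{-u}$, and induction applies to $F_1$.

\medskip\noindent\emph{Step 1: dyadic boxes.}
Let $\mathcal A$ be the set of positive matrices of rank $r$ whose minors of order at most $r$ are all non-zero. Let $w^*$ be a non-negative parameter with $U^*V^*\in\mathcal A$, and let $\cN$ be a small compact rectangular neighborhood of $w^*$ in the closed orthant. A component is \emph{active} if $m_k>0$ at $w^*$. Call $w^*$ \emph{minimal} if exactly $r$ components are active. Let $\Gamma^*$ be the set of inactive components if $w^*$ is minimal, and $\{1,\dots,H\}$ otherwise.

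Consider a dyadic box $u_{ik}\in[D_{ik},2D_{ik}]$, $v_{kj}\in[D'_{kj},2D'_{kj}]$ that meets $\cN$. Let $\varrho$ be the fraction of its volume that lies in $\cN\cap\{\sigma_{r+1}(B)\le\delta\}$, and put
\[
\Omega=\prod_{k\in\Gamma^*}\Bigl(\prod_iD_{ik}\Bigr)^{1/M}\Bigl(\prod_jD'_{kj}\Bigr)^{1/N}.
\]
We claim that, uniformly over boxes,
\begin{align}
\varrho&\lesssim(\delta^h/\Omega)^{\alpha'}&&\text{for each }0\le\alpha'<R/h,\label{eq:boxa}\\
\varrho&\lesssim(\delta/m_k)^{1/2}&&\text{if $w^*$ is minimal and }k\in\Gamma^*,\label{eq:boxb}\\
\varrho&\lesssim\delta^{1/2}&&\text{if $w^*$ is not minimal.}\label{eq:boxc}
\end{align}

Choose sets $I,J$ of $r$ rows and $r$ columns, and put $Q=\mathrm{Id}-V_JB_{IJ}^{-1}U_I$. For a set $\Gamma$ of $h$ components, Sylvester's identity gives
\[
\det Q_{\Gamma\Gamma}=\det U_{I\Gamma^c}\det V_{\Gamma^cJ}/\det B_{IJ}.
\]
These numbers sum to one by the Cauchy--Binet formula. If $w^*$ is minimal, the one for $\Gamma^*$ equals one at $w^*$. So we can fix $\Gamma\subset\Gamma^*$ with $|\det Q_{\Gamma\Gamma}|\gtrsim1$ on $\cN$.

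On the set in question, the Schur complement $\Sigma=U_{I^c}QV_{J^c}$ is $O(\delta)$. Condition on all entries except the $u_{ik}$ and $v_{kj}$ with $i\notin I$, $j\notin J$, $k\in\Gamma$. This fixes $Q$. Bound the uniform density on $[D,2D]$ by a constant times the density of $N(0,D^2)$. Bound the indicator of the event by a constant times
\[
e^{-\|\Sigma\|^2/2\delta^2}=\E_T\,e^{\mathrm i\operatorname{tr}(T^\top\Sigma)/\delta},
\]
where $T$ is a standard normal $M'\times N'$ matrix. In the standardized free entries, $\operatorname{tr}(T^\top\Sigma)$ is an affine function plus the bilinear form with matrix
\[
\mathcal B_{(i,k),(j,l)}=D_{ik}T_{ij}Q_{kl}D'_{lj}.
\]
Integrate over the $u$ variables, take the modulus, and integrate over the $v$ variables. The determinant below is the sum of the squares of all minors of $\mathcal B/\delta$. Hence the conditional probability is at most a constant times
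\begin{equation}\label{eq:fourier}
\E_T\det(\mathrm{Id}+\delta^{-2}\mathcal B^\top\mathcal B)^{-1/2}\le\E_T\bigl(\delta^s/\Delta_s\bigr)^u\qquad(0\le u\le1),
\end{equation}
where $\Delta_s$ is the largest modulus of an $s\times s$ minor of $\mathcal B$.

We bound $\Delta_R$ from below. Let $c_1\ge\dots\ge c_h$ be the lengths of the $h$ longest diagonals of $T$, padded with zeros if necessary. The diagonals have lengths $1,1,2,2,\dots$, followed by $|M-N|+1$ of length $\min\{M',N'\}$. Thus $\sum_ac_a=R$ by the table in Section 3.

Let $\bar D_k$ and $\bar D'_k$ be the geometric means of $D_{ik}$ over $i\notin I$ and of $D'_{kj}$ over $j\notin J$. Apply Gaussian elimination with complete pivoting to $(\bar D_kQ_{kl}\bar D'_l)_{k,l\in\Gamma}$. The pivots $\pi_a$, at positions $(k_a,l_a)$, satisfy $|\pi_{a+1}|\le2|\pi_a|$. So both $c_a$ and $\log(2^{-a}|\pi_a|)$ are non-increasing, and Chebyshev's sum inequality gives
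\[
\prod_a|\pi_a|^{c_a}\gtrsim\prod_a|\pi_a|^{R/h}\gtrsim\prod_{k\in\Gamma}(\bar D_k\bar D'_k)^{R/h}.
\]

Order the rows and the columns of $T$ in any way. Take the minor of $\mathcal B$ with rows $(i,k_a)$, $i\le c_a$, and columns $(j,l_a)$, $j\le c_a$. Since the ranges of $i$ and $j$ are nested, the same elimination can be done blockwise. The modulus of this minor is therefore
\[
\prod_a\Bigl(|\pi_a|^{c_a}\,\bigl|\det(T_{ij})_{i,j\le c_a}\bigr|\prod_{i\le c_a}\frac{D_{ik_a}}{\bar D_{k_a}}\prod_{j\le c_a}\frac{D'_{l_aj}}{\bar D'_{l_a}}\Bigr).
\]
The geometric mean over all orderings gives $\Delta_R\ge\Theta(T)\prod_a|\pi_a|^{c_a}$. Here $\Theta(T)$ is the product over $a$ of the geometric means of the moduli of the $c_a\times c_a$ minors of $T$.

Let $F(T)$ be the product of the contiguous minors whose main diagonals are the $h$ longest diagonals. We borrow such products from commutative algebra \cite{MSV}. When the entries are ordered row by row, the leading term of $F$ is the product of these diagonals, so \eqref{eq:lex} applies. Also, $\Theta$ is the geometric mean of $|F|$ over all row and column permutations. H\"older's inequality gives $\E\,\Theta^{-u}<\infty$ for $u<1$.

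Now \eqref{eq:fourier} with $s=R$ and $u=h\alpha'/R$ yields $\varrho\lesssim(\delta^h/\prod_{k\in\Gamma}\bar D_k\bar D'_k)^{\alpha'}$. The scales are bounded, so $\Gamma$ may be enlarged to $\Gamma^*$. The geometric mean over all $I,J$ is \eqref{eq:boxa}.

For \eqref{eq:boxb}, choose $i,j$ with $D_{ik}D'_{kj}\asymp m_k$, and then $I\not\ni i$, $J\not\ni j$. At $w^*$ we have $Q_{kk}=1$, so $\Delta_1\gtrsim m_k|T_{ij}|$. Apply \eqref{eq:fourier} with $s=1$ and $u=1/2$.

For \eqref{eq:boxc}, form the directed graph from rows to components to columns, with one edge for each non-zero entry of $w^*$. Suppose that deleting $i$ rows, $k$ components and $j$ columns, with $i+k+j\le r$, destroys every path from a row to a column. The remaining submatrix of $U^*V^*$ then has rank at most $k$. Its rank is $\min\{r,M-i,N-j\}$, and $M-i,N-j>k$. Hence $k=r$ and $i=j=0$, which is impossible because more than $r$ components are active.

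By Menger's theorem there are $r+1$ disjoint paths. The minor of $B$ on their rows and columns is multilinear in the $2r+2$ entries along the paths, and it contains their product with coefficient $\pm1$. These entries are bounded below on $\cN$, and the minor is $O(\delta)$ on the set in question. So \eqref{eq:lex} and Markov's inequality give \eqref{eq:boxc}.

\medskip\noindent\emph{Step 2: summation.}
Let $\varphi_0$ be the measure with density $\prod u_{ik}^{\phi_U-1}\prod v_{kj}^{\phi_V-1}$. For a small $\epsilon>0$, consider the weight $g=1$ and the following weights:
\begin{itemize}
\item in the dense phase, the product of all entries to the power $-\epsilon$;
\item in the sparse phase with $w^*$ minimal, the product of the entries of the active components to the power $-\epsilon$, and $(m_k/\delta)^\epsilon$ for each $k\in\Gamma^*$;
\item in the sparse phase with $w^*$ not minimal, $\delta^{-\epsilon}$.
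\end{itemize}
The $\varphi_0$-mass of a box is at most a constant times $\Omega^\alpha$ times positive powers of the scales outside $\Gamma^*$. Apply \eqref{eq:boxa}. For the weights containing $\delta$, apply it to $\varrho^{1-2\epsilon}$ with exponent $\alpha'/(1-2\epsilon)$, and apply \eqref{eq:boxb} or \eqref{eq:boxc} to $\varrho^{2\epsilon}$. Every scale is left with a positive exponent, so the sum over boxes converges. Thus, for one fixed $\epsilon$ and all $0\le\alpha'<\min\{\alpha,R/h\}$,
\[
\int_{\cN\cap\{\sigma_{r+1}(B)\le\delta\}}g\,d\varphi_0\lesssim\delta^{h\alpha'} .
\]

The $d$ entries in the first $r$ rows and columns are coordinates on $\mathcal A$. A given $B$ is within $\delta$ of a set of matrices $A$ of measure $O(\delta^d)$, and this set is empty unless $\sigma_{r+1}(B)\le\delta$. Apply Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma along dyadic $\delta$. For almost every $A$ we obtain
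\begin{equation}\label{eq:weighted}
\int_{\cN\cap\cT_\delta}g\,d\varphi_0\le\delta^{2\lambda-o(1)} .
\end{equation}
The relative interiors of countably many $\cN$ cover $\{w:UV\in\mathcal A\}$. So, for almost every $A$, the set $\{UV=A\}$ is covered by neighborhoods satisfying \eqref{eq:weighted}. The map $(U_0,V_0)\mapsto A$ is a submersion into $\mathcal A$ almost everywhere, so this holds for almost every truth.

The covering property is preserved by positive rescaling of the rows and columns of $A$. If $r=1$, these rescalings act transitively, and the property holds for every truth.

\medskip\noindent\emph{Step 3: ranks.}
In the dense phase, \eqref{eq:weighted} also holds on every compact rectangle of positive parameters with $g=\|\wedge^{r+i_0}U\|^{-\epsilon}$. To see this, use the coordinates for $i=j=0$. There $\|\wedge^{r+i_0}U\|\gtrsim\|\wedge^{i_0}x\|$ by \eqref{eq:schur}, and $\beta$ contributes $\delta^d$ to the integral. We may assume $i_0\ge1$ and $\|x\|\le1$.

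Let $p=\min\{M',h\}$, and split the singular values of $x$ into dyadic ranges $\sigma_k\asymp\delta^{s_k}$ with $0\le s_1\le\dots\le s_p$. By the Jacobian of the singular value decomposition, such $x$ have volume $\lesssim\prod_k\sigma_k^{M'+h-2k+1}$. The bounded $y$ with $\|xy\|\lesssim\delta$ have volume $\lesssim\prod_k\min\{1,\delta/\sigma_k\}^{N'}$. With $i(s)=\#\{k:s_k<s\}$, the product is $\delta$ to the power
\[
\int_0^1R(i(s))\,ds+\int_1^\infty(M'-i(s))(h-i(s))\,ds\ \ge\ R+\max\{s_{i_0},s_p-1\}.
\]
The inequality uses $R(i)\ge R+1$ for $i<i_0$. Since $g\lesssim\delta^{-\epsilon i_0s_{i_0}}$, the weighted sum over the ranges is at most $\delta^{R-o(1)}$ when $\epsilon i_0\le1/2$. The same argument applies to $\|\wedge^{r+j_0}V\|^{-\epsilon}$.

\medskip\noindent\emph{Step 4: tightness.}
Apply resolution of singularities \cite{Atiyah,WBook} simultaneously to $\|B-A\|^2$, the entries, the polynomial in $g$ and the faces of $\cN$. For $0\le u\le1$, the integral $\int_{\cN\cap\cT_\delta}g^u\,d\varphi_0$ is then comparable to a finite sum of monomial integrals. Each has order $\delta^{\min_j\Lambda_j(u)}|\log\delta|^{k(u)-1}$, where the $\Lambda_j$ are affine and $k(u)$ counts the minimizers.

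By \eqref{eq:weighted}, all $\Lambda_j$ are at least $2\lambda$ at $u=0$ and at $u=1$. Any $\Lambda_j$ that equals $2\lambda$ at $u=1/2$ therefore does so at $u=0$. Hence
\begin{equation}\label{eq:tight}
\int_{\cN\cap\cT_\delta}g^{1/2}\,d\varphi_0\lesssim\varphi_0(\cN\cap\cT_\delta)+\delta^{2\lambda}.
\end{equation}

It remains to pass to $\varphi$. The set $\cT_\delta$ depends only on the $(m_k,\hat u_k,\hat v_k)$, and the $m_k$ are bounded on it. There, these variables have comparable densities under $\varphi$ and under $\varphi_0$ restricted to any large cube. For each component, both densities are comparable to two Dirichlet densities times $m_k^{\alpha-1}$, with a further factor $\log(2+1/m_k)$ if $M\phi_U=N\phi_V$.

Finitely many $\cN$ cover $\cT_\delta$ in such a cube when $\delta$ is small. Together with the lower bound, this gives the order of $\varphi(\cT_\delta)$. In the sparse phase, \eqref{eq:tight} shows that the non-minimal $\cN$ carry a vanishing fraction of the mass. Markov's inequality and \eqref{eq:tight} give the bound $m_k\le L\delta$ for the inactive components. They also give lower bounds for $m_k,\hat u_k,\hat v_k$ for the active components, and for all components in the dense phase.

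When $m_k$ stays in a compact subset of $(0,\infty)$, the conditional law of $a_k$ under $\varphi$ is tight in $(0,\infty)$. This gives the bounds on the entries. Finally, \eqref{eq:tight} for the weights of Step 3 gives the bounds on the singular values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Put $K_{ij}=B_{ij}-A_{ij}-A_{ij}\log(B_{ij}/A_{ij})$ and $K=\sum K_{ij}$. Both $|B_{ij}-A_{ij}|$ and $|\log(B_{ij}/A_{ij})|$ are $O(\sqrt K+K)$. The function $f_x=\log(p(x|w)/q(x))$ satisfies $|f_x|\lesssim(1+\|x\|)(\sqrt K+K)$, and
\begin{equation}\label{eq:f}
f_x=\frac{\langle x-A,Z\rangle}{\sqrt n}-\sum_{i,j}\frac{x_{ij}K_{ij}}{A_{ij}},\qquad
nK_{ij}=\frac{Z_{ij}^2}{2A_{ij}}+O\Bigl(\frac{(1+nK)^2}{\sqrt n}\Bigr).
\end{equation}
The log likelihood ratio is $-nK+\sqrt n\sum_{ij}(\xi_n)_{ij}\log(B_{ij}/A_{ij})$. If $|\xi_n|\le n^{1/8}$ and $n$ is large, it is at most $-nK/2+C|\xi_n|^2$, and it is at least $-C(1+|\xi_n|)$ on $\{nK\le1\}$. By Lemma~\ref{lem:mass}, $\varphi(nK\le s)\lesssim s^C\varphi(nK\le1)$ for $s\ge1$. Therefore
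\begin{equation}\label{eq:tail}
\psi(nK>s)\lesssim\exp(C|\xi_n|^2-s/4).
\end{equation}

For arbitrary data, each $\psi[K^k]$ is bounded by a polynomial in $n$ and $\|Y\|$. Indeed, $K\lesssim1+\sum(u_{ik}v_{kj}+|\log u_{ik}|+|\log v_{kj}|)$, and the entries have the conditional gamma laws of Section 2.2. Also,
\[
-\mu[|f_x|]\le\log\mu[e^{f_x}]\le-\log q(x)\lesssim(1+\|x\|)^2 .
\]
The probability that $|\xi_n|$, some $\|X_l\|$ or the norm of a test point exceeds $n^{1/8}$ is smaller than every power of $n$. So these events can be discarded. Then \eqref{eq:tail} bounds all moments of $nK$, and hence of $Z$.

Taylor's formula for $u\mapsto\log\mu[e^{uf_x}]$ gives
\[
\bigl|\log\mu[e^{f_x}]-\mu[f_x]-\tfrac12\Var_\mu f_x\bigr|\lesssim\mu\bigl[|f_x|^3e^{2|f_x|}\bigr].
\]
The right side is linear in $\mu$, so we may replace $\mu$ by $\psi$ in its expectation. If $K\le n^{-1/4}$, then $f_x$ is bounded and the integrand is $O((1+\|x\|)^3K^{3/2})$. If $K>n^{-1/4}$, then $|f_x|=o(nK)$, and \eqref{eq:tail} makes the contribution negligible. The remainder is thus $O(n^{-3/2})$ in $L^1$, at a test point or at a data point.

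Now insert \eqref{eq:f}. The covariance of $X_l$ is the identity for $\langle\cdot,\cdot\rangle$, and the empirical moments converge in every $L^k$. Up to $o(1)$ in $L^1$, we obtain $\cV=\Var_\mu Z$ and
\[
nG=\tfrac12\mu[|Z|^2]-\tfrac12\Var_\mu Z,\qquad
n(W-S_n)=\tfrac12\mu[|Z|^2]-\langle\mu[Z],\xi_n\rangle+\tfrac12\Var_\mu Z .
\]
These imply the stated formulas.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
(a) We use a discrete form of the forward and backward martingale decomposition of \cite{LZ}. Regard a sweep as three steps, each of which resamples one block under the joint posterior of $U$, $V$ and the latent counts. In one step, $f$ changes by $(f_{\rm new}-\bar f)-(f_{\rm old}-\bar f)$, where $\bar f$ is its conditional mean given the other two blocks.

The first terms are martingale differences. The second terms are martingale differences in reversed time, because each step is reversible. The second moment of either is the expected conditional variance of $f$. A gamma variable $u$ with rate $b$ and any shape satisfies the Poincar\'e inequality $\Var f(u)\le b^{-1}\E[uf'(u)^2]$, by the Laguerre expansion. After tensorization, the three expected conditional variances sum to at most $\cE(f)$. The triangle inequality in $L^2$ gives (a).

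(b) The time reversal $P^*$ of a sweep draws the latent counts, then $V$, then $U$. Put
\[
e_f(w)^2=\int\bigl(f(w)-Pf(\tilde w)\bigr)^2P^*(w,d\tilde w).
\]
Then $\psi[e_f^2]=\cD(f)$. If $P^*(w,\cdot)$ and $P^*(w',\cdot)$ have a common part of mass $1/2$, integrating the triangle inequality over it gives the claimed bound.

The draw of $V$ depends on the starting point through the $a_k$ as well as through the latent counts. We therefore complete the definition of the distance in Section 3.2 by a scale term. In (b), and everywhere below, $\dist_n$ stands for
\begin{equation}\label{eq:dist}
\dist_n(w,w')^2=n\sum_{i,k,j}\Bigl(\sqrt{u_{ik}v_{kj}}-\sqrt{u'_{ik}v'_{kj}}\Bigr)^2+\sum_k(N\phi_V+nm_k)\Bigl(\log\frac{a_k}{a'_k}\Bigr)^2 .
\end{equation}
We bound the squared distance $\int(\sqrt{dP_1}-\sqrt{dP_2})^2$ between the two joint laws of the latent counts and the new $V$. It is at most the distance for the counts plus $\frac14\sum_k\E'[N\phi_V+\sum_{ij}Y_{ikj}]\log^2(a_k/a'_k)$. Here $\E'$ is the integral against the geometric mean of the two laws of the counts. This holds because two gamma laws of shape $c$ and rates $b,b'$ have affinity $\cosh(\frac12\log(b/b'))^{-c}\ge1-\frac c8\log^2(b/b')$.

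The square roots of the multinomial probabilities form the normalization of the vector $(\sqrt{u_{ik}v_{kj}})_k$, whose squared length is $B_{ij}$. So the distance for the counts is at most
\[
\sum_{i,j}\frac{4Y_{ij}}{B_{ij}}\sum_k\Bigl(\sqrt{u_{ik}v_{kj}}-\sqrt{u'_{ik}v'_{kj}}\Bigr)^2,
\]
which is at most $16$ times the first term of \eqref{eq:dist}, and in particular at most $1/4$. If $\pi,\pi'$ denote the multinomial probabilities, the Cauchy--Schwarz inequality gives
\[
\E'\sum_{i,j}Y_{ikj}\le\sum_{i,j}Y_{ij}\sqrt{\pi_{ikj}\pi'_{ikj}}\le4nm_k+\sqrt{nm_k}\cdot 8\Bigl(n\sum_{i,j}\bigl(\sqrt{u_{ik}v_{kj}}-\sqrt{B_{ij}\pi'_{ikj}}\bigr)^2\Bigr)^{1/2}.
\]
The last square root is at most $1/4$. Hence the right side is at most $6nm_k$ when $nm_k\ge1$. We use (b) only at points where $nm_k\ge1$ for all $k$, and this condition is part of its hypothesis.

The total is then at most $16\dist_n(w,w')^2\le1/4$. The total variation distance is at most $1/2$, and the final draw of $U$ does not increase it.
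\end{proof}

\section{Proofs of Proposition~\ref{prop:exact} and Theorem~\ref{thm:main}}

The law of the run depends on the data only through $\xi_n$. By Skorokhod's representation, limits in law can be computed along deterministic sequences $\xi_n\to\xi$. The moment bounds of Lemma~\ref{lem:expand} then give convergence of the expectations that we need.

\subsection{The Limit Posterior}

We introduce \emph{charts} with rescaled coordinates $\vartheta$. In each of them, uniformly on compact sets of $\vartheta$,
\begin{equation}\label{eq:chart}
\varphi(dw)=c_n(\rho(\vartheta)+o(1))\,d\vartheta\,\chi_n(db),\qquad Z=\cZ(\vartheta)+o(1).
\end{equation}
Here $\rho$ is positive and continuous, and $c_n$ is common to all charts. The auxiliary variable $b$, with probability law $\chi_n$, occurs only in the sparse phase. We always put $\eta=\sqrt n\beta$.

\emph{Smooth and saturated cases.} Use Lemma~\ref{lem:normal} with $(i_0,j_0)$ at a point of $\cF$, and let $\zeta$ range over a ball. Then
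\[
\vartheta=(\eta,\zeta),\qquad \cZ=\Phi(\zeta)(\eta,0),\qquad \rho=\rho(\zeta),\qquad c_n=n^{-\lambda}.
\]

\emph{Odd case.} Use the same coordinates. Where $\|x\|\ge\|y\|$, put
\[
x=n^{-\kappa/2}\omega,\qquad y=n^{-(1-\kappa)/2}z^\top,\qquad \omega\in S^{\ell-1},\ z\in\R^\ell .
\]
Then $dx\,dy=\frac12n^{-\ell/2}\log n\,d\kappa\,d\omega\,dz$. On $\{|Z|\le L\}$ we have $\|z\|\lesssim\min\{1,n^{1/2-\kappa}\}$. So the part with $\kappa\notin[\varepsilon,\frac12-\varepsilon]$ has mass $O(n^{-\lambda}(1+\varepsilon\log n))$. In particular, small neighborhoods of exact factorizations with $(x,y)\ne0$ are negligible. We take $0<\kappa<\frac12$ and
\[
\vartheta=(\eta,z,\omega,\kappa,\zeta),\qquad \cZ=\Phi(\zeta)(\eta,\omega z^\top),\qquad \rho=\rho(\zeta),\qquad c_n=n^{-\lambda}\log n .
\]
A second chart covers $\|y\|\ge\|x\|$. The images of $d\omega\,dz$ under $\omega z^\top$ and under $z\omega^\top$ coincide, as polar coordinates for $z$ show. Thus the two charts give the same measure on $(\zeta,\cZ)$.

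\emph{Sparse phase.} There is one chart for each set of $r$ large components. For these, use $(\beta,\zeta)$ from Lemma~\ref{lem:normal} with $h=0$. For each other component put $z_k=\sqrt n\,m_k$. Suppose that $\alpha=M\phi_U$; otherwise exchange the roles of $a_k$ and $b_k$. The prior density of $(m_k,b_k)$ is proportional to
\[
m^{\alpha-1}b^{N\phi_V-\alpha-1}\exp(-\theta_Um/b-\theta_Vb).
\]
Under $\chi_n$, let these $b_k$ be independent with density proportional to $b^{N\phi_V-\alpha-1}e^{-\theta_Vb}$ on $b\ge n^{-1/2}\log n$. On this range $m_k/b_k\to0$. The omitted range has relative mass $o(1)$. If $N\phi_V=\alpha$, this is the comparison of $\log\log n$ with $\log n$. Thus \eqref{eq:chart} holds with
\[
\vartheta=\bigl(\eta,\zeta,(z_k,\hat u_k,\hat v_k)_k\bigr),\qquad \cZ=\Phi(0)(\eta,0)+\sum_kz_k\hat u_k\hat v_k^\top .
\]
The density $\rho$ is a function of $\zeta$ times $\prod_kz_k^{\alpha-1}$ times the Dirichlet densities of the $\hat u_k$ and $\hat v_k$.

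\medskip
By Lemma~\ref{lem:mass} and these computations, compact parts of finitely many charts carry all but an arbitrarily small fraction of $\varphi(|Z|\le L)$. By \eqref{eq:f} and \eqref{eq:tail}, the posterior density $\psi_n(\vartheta,b)$ converges, locally uniformly in $\vartheta$ and uniformly in $b$, to
\[
\Psi(\vartheta)=C(\xi)\,\rho(\vartheta)\exp\bigl(\langle\cZ,\xi\rangle-|\cZ|^2/2\bigr).
\]
No mass is lost. In the dense phase the charts overlap. The induced laws of $(w,Z)$ agree on overlaps, being limits of the same measures, and $w\in\cF$ in the limit. We denote the resulting probability law by $\Psi$ as well.

Dilating $\eta$ and all $z$ coordinates by $c$ multiplies $\cZ$ by $c$ and $\rho\,d\vartheta$ by $c^{2\lambda}$. Differentiating the corresponding change of variables at $c=1$ gives
\begin{equation}\label{eq:virial}
\Psi\bigl[\langle Z,Z-\xi\rangle\bigm|\text{coordinates other than }\eta,z\bigr]=2\lambda .
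\end{equation}
Lemma~\ref{lem:expand} with $\mu=\psi$ shows that $\nu$ exists and that $2\nu=\E\Var_\Psi Z$. The divergence of $\Psi[Z]$ in $\xi$ is $\Var_\Psi Z$. Gaussian integration by parts and \eqref{eq:virial} give
\begin{equation}\label{eq:states}
\E\langle\Psi[Z],\xi\rangle=2\nu,\qquad \E\,\Psi[|Z|^2]=2\lambda+2\nu .
\end{equation}
These are the identities of \cite{WStates} in the present setting. They yield $\E|\Psi[Z]|^2=2\lambda$. With Lemmas~\ref{lem:mass} and \ref{lem:expand}, this proves Proposition~\ref{prop:exact}. By stationarity they also give, for every $t$,
\begin{equation}\label{eq:budget}
n\E[G_{n,t}]=\lambda+\nu-\tfrac12\E\Var_{\mu_{n,t}}Z+o(1).
\end{equation}

\subsection{Fast and Frozen Coordinates}

Fix countably many charts covering the limit space. Consider the empirical measures along the run of $Z$, of $w$ in the dense phase, and of the chart coordinates, the last in the vague topology. Let $\mu$ be a joint subsequential limit in law. By stationarity, its mean given $\xi$ is $\Psi$. In particular, it loses no mass and almost surely does not charge a given $\Psi$-null set.

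Call a coordinate $\vartheta_l$ \emph{fast} if, on each compact set, there are $1\le L_n=o(t)$ such that a shift of $\vartheta_l$ by $c$ has $\dist_n\lesssim\sqrt{L_n}\,|c|$, uniformly in $b$. We claim that $\mu(d\vartheta)/\Psi(\vartheta)$ is then locally invariant under such shifts.

Let $g$ be continuous with compact support, and let $\mathbf c$ be a small shift of $\vartheta_l$. Put
\[
F=\frac{g(\vartheta-\mathbf c)-g(\vartheta)}{\psi_n(\vartheta,b)}
\]
in the chart, and $F=0$ elsewhere. For bounded $f$,
\[
\psi[Ff]=\iint g(\vartheta)\bigl(f(\vartheta+\mathbf c,b)-f(\vartheta,b)\bigr)\,d\vartheta\,\chi_n(db).
\]
On compact parts of a chart, $Y\le4nUV$ and $nm_k\ge1$ for large $n$. Divide the shift into $O(\sqrt{L_n})$ steps to which Lemma~\ref{lem:speed}(b) applies. Since $\psi_n$ is locally bounded below, each step contributes $O(\psi[e_f])$. Hence $|\psi[Ff]|\lesssim\sqrt{L_n\cD(f)}$.

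The sum $\sum_s\cD(P^sF)$ telescopes and is at most $\psi[F^2]=O(1)$. Given the data, we obtain
\[
\E\bigl[\mu_{n,t}[F]^2\bigr]\le\frac2t\sum_{s=0}^{t-1}\bigl|\psi[F\,P^sF]\bigr|\lesssim\sqrt{L_n/t}\to0 .
\]
A countable dense family of $g$ and $\mathbf c$ proves the claim. Consequently, \emph{if a group of fast coordinates ranges over a connected factor of a chart, then its conditional law given the other coordinates is the same under $\mu$ as under $\Psi$.}

Next, let $f_n$ be uniformly bounded smooth functions with $t\,\cE(f_n)\to0$. By Lemma~\ref{lem:speed}(a), their variance under $\mu_{n,t}$ tends to zero. Call a group of coordinates \emph{frozen} if every smooth compactly supported function of them is represented by such $f_n$. \emph{If $\mu$ charges the range of a frozen group, then all of $\mu$ is concentrated at one value of the group.}

In the dense phase the charts lie in compact sets of positive parameters. There,
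\begin{equation}\label{eq:local}
\dist_n(w,w')\lesssim\sqrt n\,\|w-w'\|,\qquad \cE(f)\lesssim n^{-1}\sup\|\nabla f\|^2,
\end{equation}
the second for $f$ supported in such a set. Hence $\eta$ is always fast, with $L_n=1$. The point $w$ is frozen if $t=o(n)$.

Finally, suppose that we condition on all but $k$ coordinates, which range over $\R^k$, enter $\cZ$ affinely and injectively, and do not enter $\rho$. The conditional law of $Z$ is then normal, and its covariance is an orthogonal projection $\Pi$ of rank $k$. Its variance is $k$. If the dependence is linear, its mean is $\Pi\xi$.

\subsection{The Five Situations}

\emph{(i)} The point $w$ is frozen and $\eta$ is fast. So $\Var_\mu Z=\dim\eta=2\lambda$, and \eqref{eq:budget} gives $\gamma=\nu$.

For strictness, we have $\Var_\Psi Z=2\lambda+\Var_\Psi(\Pi\xi)$, where $\Pi$ projects onto the space $\{\dot UV+U\dot V\}$. The annihilator of this space is $\ker U^\top\otimes\ker V$. Both kernels are non-zero because $i_0<M'$ and $j_0<N'$. Hence $\Pi$ determines the column space of $U$ and the row space of $V$.

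Since $i_0+j_0=h\ge1$, we may assume $i_0\ge1$. The column space of $U$ then lies strictly between that of $A$ and $\R^M$. It is moved by some map $U\mapsto gU$ with $g$ near the identity and $gA=A$, and this map stays in $\cF$. As $\rho>0$, the projection $\Pi$ is not almost surely constant. For almost every $\xi$, neither is $\Pi\xi$. Thus $\nu>\lambda$.

\emph{(ii)} By \eqref{eq:local}, the coordinates $z$, $\omega$ and $\kappa$ have $L_n=n^\kappa$, $n^{1-\kappa}$ and $n^{1-\kappa}\log^2n$, respectively, maximized over the compact set considered. In the other direction, take a smooth compactly supported function of $(\zeta,\kappa,\omega)$. Substitute
\[
\kappa=-\frac{2\log\|x\|}{\log n},\qquad \omega=\frac x{\|x\|},\qquad z=\sqrt n\,\|x\|\,y^\top,
\]
and multiply by a fixed cutoff that equals one near $\beta=0$, $y=0$. The squared gradient is $O(n^\kappa)$, so $\cE=O(n^{\kappa-1})$. For a function of $(\zeta,\kappa,\omega,z)$, the squared gradient is $O(n^{1-\kappa})$, so $\cE=O(n^{-\kappa})$. This gives three ranges within $0<\kappa<\frac12$.
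\[
\begin{array}{c|c|c|c}
\text{range}&\text{fast}&\text{frozen}&\Var_\mu Z\\ \hline
\kappa>\tau&\eta&\zeta,\kappa,\omega,z&2\lambda-\ell\\
\kappa<\min\{\tau,1-\tau\}&\eta,z&\zeta,\kappa,\omega&2\lambda\\
\kappa>1-\tau&\eta,z,\omega&\zeta&\Var_\Psi(Z\mid w)
\end{array}
\]
In the last row we used that the conditional law of $Z$ depends neither on $\kappa$ nor on which of the two charts is used. If $\ell=1$, it does not depend on the sign $\omega$ either.

Since $\kappa$ is frozen in the first two ranges, $\mu$ is carried by a single range. Under $\Psi$, the variable $\kappa$ is uniform on $(0,\frac12)$ and independent of the rest. So the ranges have probabilities $(1-2\tau)_+$, $1-|1-2\tau|$ and $(2\tau-1)_+$. Now \eqref{eq:budget} gives the formula for $\gamma$, with
\begin{equation}\label{eq:nu1}
\nu_1=\tfrac12\,\E\,\Psi\bigl[\Var_\Psi(Z\mid w)\bigr].
\end{equation}
The law of total variance gives $\lambda\le\nu_1\le\nu$. If $\ell\ge2$, the range of $(\eta,z)\mapsto\cZ$ varies with $\omega$, so $\nu_1>\lambda$ as in (i). If $\ell=1$, this range is the whole space, so $\nu=\lambda$. If $h=1$, then $i_0=j_0=0$ and $\Phi$ does not depend on $\zeta$, so $\nu_1=\nu$.

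\emph{(iii)} The map $\eta\mapsto\cZ$ is bijective and $\eta$ is fast. Given $\zeta$, the law of $Z$ is $N(\xi,\mathrm{Id})$ under both $\mu$ and $\Psi$. Hence $\gamma=\lambda=\nu=MN/2$.

\emph{(iv)} Again $\eta$ is fast. For a small component, $u_{ik}v_{kj}=n^{-1/2}z_k\hat u_{ik}\hat v_{kj}$ and $nm_k=\sqrt n\,z_k$. With the auxiliary variable fixed, $\log a_k$ changes by at most as much as $\log z_k$. So both terms of \eqref{eq:dist} give $L_n=\sqrt n$ for $(z_k,\hat u_k,\hat v_k)$.

If $t/\sqrt n\to\infty$, all coordinates except possibly $\zeta$ are therefore fast. The conditional law of $Z$ given $\zeta$ depends neither on $\zeta$ nor on the chart. Hence $Z$ has the same law under $\mu$ as under $\Psi$, and $\gamma=\lambda$.

For a smooth compactly supported $f(z_k,\hat u_k,\hat v_k)$, the functions $u_{ik}\partial_{u_{ik}}f$ and $v_{kj}\partial_{v_{kj}}f$ are bounded. On its support, $u_{ik}b_k$ and $a_kv_{kj}$ are at least of order $n^{-1/2}$. Thus $\cE(f)\lesssim n^{-1/2}$. If $t=o(\sqrt n)$, the small components and their labels are frozen. Then $\Var_\mu Z=\dim\eta=d$, and $\gamma=\lambda+\nu-d/2$.

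The matrices $\hat u\hat v^\top$ span the whole space, and $d<MN$. So the part of $\sum_kz_k\hat u_k\hat v_k^\top$ orthogonal to the range of $\eta\mapsto\Phi(0)(\eta,0)$ is not constant. This gives $\nu>d/2$.

\emph{(v)} All continuous coordinates are fast, with $L_n\le n$. Over each ball of $\zeta$, the law of $(w,Z)$ under $\mu$ is therefore a multiple of its law under $\Psi$. The multiples agree on overlaps. If $\cF$ is connected, they all equal one, and $\gamma=\lambda$.

Let $H_0=1$, and write $A=c\,\hat u\hat v^\top$ with probability vectors $\hat u,\hat v$. Let $x$ have columns $\sqrt{m_k}(\hat u_k-\hat u)$, and let $y$ have rows $\sqrt{m_k}(\hat v_k-\hat v)^\top$. With $\sqrt m=(\sqrt{m_k})_k$, the equation $UV=A$ is equivalent to
\[
\textstyle\sum_km_k=c,\qquad x\sqrt m=0,\qquad \sqrt m^{\top}y=0,\qquad xy=0 .
\]
On $\cF$, the matrices $x$ and $y$ have ranks $i_0$ and $j_0$.

Ignore the positivity of $\hat u_k$ and $\hat v_k$ at first. A solution consists of a point $m$ of an open simplex, two orthogonal subspaces of $\sqrt m^\perp$ of dimensions $i_0$ and $j_0$, and injections of these subspaces into $\R^{M'}$ and $\R^{N'}$. Each choice ranges over a connected manifold, because $i_0<M'$ and $j_0<N'$. So any two solutions are joined by a path.

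Shrinking $(x,y)$ by a small common factor makes the whole path positive. The shrinking preserves the equations and the positivity of the endpoints. The scales $a_k>0$ are free. Hence $\cF$ is connected.

In each situation the value of $\E\Var_\mu Z$ does not depend on the subsequence. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorem~\ref{thm:waic} and Proposition~\ref{prop:size}}

\begin{proof}[Proof of Theorem~\ref{thm:waic}]
The limit of $\E[\cV_{n,t}]$ follows from Lemma~\ref{lem:expand} and \eqref{eq:budget}. The expansion of $\hat\lambda(\mu)$ is linear in $\mu$. So stationarity and \eqref{eq:virial} give $\E[\hat\lambda_{n,t}]\to\lambda$ for every $t$. The limit for WAIC follows from $n(W-S_n)=2\hat\lambda-nG$.

Under each of the last three conditions, $\eta$ and all $z$ coordinates are fast in every chart. Then \eqref{eq:virial} gives $\mu[\langle Z,Z-\xi\rangle]=2\lambda$ almost surely, for every subsequential limit $\mu$. Hence $\hat\lambda_{n,t}\to\lambda$ in probability.
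\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
This is the odd case with $\ell=M-1$, $d=2M-1$ and $R=M-1$, which gives $\lambda$.

Since $A$ has rank one, $\langle\cdot,\cdot\rangle$ is a tensor product of inner products. The orthogonal complement of the range of $\eta\mapsto\Phi(0)(\eta,0)$ is then isometric to $\R^{\ell\times\ell}$. The part of $\cZ$ in it is $g\,\omega z^\top g'$ for fixed invertible matrices $g,g'$. Right multiplication changes the image of $d\omega\,dz$ only by a constant factor. By symmetry under transposition, so does left multiplication. We may therefore take $g=g'=\mathrm{Id}$.

Let $\Xi$ be the corresponding part of $\xi$, a standard normal $\ell\times\ell$ matrix. Integrating out $z$ in the first identity of \eqref{eq:states} gives
\[
2\nu=d+\ell\,\E\Lambda'(\tfrac12),\qquad \Lambda(s)=\frac1\ell\log\int_{S^{\ell-1}}\exp\bigl(s\|\Xi^\top\omega\|^2\bigr)\,d\omega,
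\]
where $d\omega$ is now normalized.

We use the following result of Guionnet and Ma\"ida \cite{GM}. Let $C_\ell$ be real symmetric $\ell\times\ell$ matrices whose spectral measures converge to a compactly supported law $\varsigma$, and whose extreme eigenvalues converge to the ends of its support. Let $x_+$ be the upper end. If $2s>\int(x_+-x)^{-1}\varsigma(dx)$, then
\[
\frac1\ell\log\int e^{\ell s\,\omega^\top C_\ell\omega}d\omega\ \to\ sx_+-\frac12-\frac12\int\log\bigl(2s(x_+-x)\bigr)\,\varsigma(dx).
\]
For $C_\ell=\Xi\Xi^\top/\ell$, the hypotheses hold almost surely with the Marchenko--Pastur law on $[0,4]$. For this law $\int(4-x)^{-1}\varsigma(dx)=\frac12$. Thus $\Lambda(s)\to4s-\frac12\log s+\text{const}$ for $s>\frac14$, and convexity gives $\Lambda'(\frac12)\to3$.

Finally, $\Lambda'$ lies between $0$ and the largest eigenvalue of $C_\ell$, which is bounded in $L^2$. So the expectation also converges. Hence $2\nu=5M+o(M)$, while $2\lambda=3M-2$.
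\end{proof}

\end{document}
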